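# Size Bounds with Exponent 2/5 for the Temporal Restricted Boltzmann Machine at Fixed Error per Time Step

Claude

*Autonomous unpublished manuscript*

## Abstract

The Temporal Restricted Boltzmann Machine (TRBM) is a universal approximator for Markov chains. A process of order $m$ on $n$ binary units has $M=2^{n(m+1)}$ transition probabilities, and counting parameters suggests that a TRBM needs about $\sqrt M$ hidden nodes to model it. In this paper we measure the Kullback-Leibler divergence per time step, on sequences of length at least $M^{2/5}$. We show that $M^{2/5+o(1)}$ hidden nodes then suffice for every such process, with an error that tends to zero as $M$ grows. We next prove that the exponent $2/5$ cannot be lowered, even for error $1/10$ per step, by machines whose visible-hidden weights are at most $\exp(M^{1/5})$ in absolute value. The temporal weights and the biases may be arbitrary. With no restriction on any weight we prove the lower bound $M^{1/3-o(1)}$.

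**Keywords:** TRBM, universal approximation, lower bounds, induced matchings, sample compression

## 1. Introduction

The TRBM models a sequence by letting the hidden state of a Restricted Boltzmann Machine (RBM) set the hidden biases at the next time step (Sutskever et al., 2008). Odense and Edwards (2016) proved that it approximates every Markov chain on $\{0,1\}^n$, and that a version with longer connections approximates every process of order $m$. For Markov chains they use $2^n(G(n)+1)$ hidden nodes, where $G(n)$ is the size of a universal RBM, and they suggest that $2^nG(n)$ might be necessary. In terms of the number $M$ of transition probabilities, both quantities are $M^{1-o(1)}$. So is the size of a universal conditional RBM (Montúfar et al., 2015).

A better benchmark is $\sqrt M$. Recurrent threshold networks simulate binary-input automata with $s$ states using $O(\sqrt s)$ nodes (Horne and Hush, 1993; Indyk, 1995). Moreover, a TRBM with $N$ hidden nodes has only $N^2+(n+2)N+n$ parameters, so the usual dimension count makes $\sqrt M$ a barrier when the total error must be arbitrarily small.

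We ask what happens when a small error is allowed at each time step. On sequences of length at least $M^{2/5}$, we show that $M^{2/5+o(1)}$ hidden nodes suffice, using only connections between consecutive steps. For Markov chains this is $2^{(4/5+o(1))n}$, fewer than the number of states. We then prove a matching lower bound for machines whose visible-hidden weights are at most $\exp(M^{1/5})$.

The construction stores many bits in each weight. This idea is well known (Bartlett et al., 1998; Koiran and Sontag, 1998; Vardi et al., 2021), and Abadie et al. (2026) trade running time for size in real-valued recurrent networks. A TRBM, however, has a binary state and must emit a vector at every step. It therefore has to read many weights at once without interference. We schedule these readings along the induced matchings of Ruzsa and Szemerédi (1978), as Birk et al. (1993) and Alon et al. (2011) do for shared communication channels. For the lower bound, counting threshold functions in the manner of Alon et al. (1991) gives only the exponent $1/3$. We reach $2/5$ by a two-stage compression argument.

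### 1.1 The Temporal Restricted Boltzmann Machine

Let $V=\{0,1\}^n$. A TRBM with $N$ hidden nodes has visible states $v^{(t)}\in V$ and hidden states $h^{(t)}\in\{0,1\}^N$, with

$$P(v^{(t)},h^{(t)}\mid h^{(t-1)})=\frac{\exp\big(v^{(t)\top}Wh^{(t)}+c^\top v^{(t)}+b^\top h^{(t)}+h^{(t)\top}W'h^{(t-1)}\big)}{Z(h^{(t-1)})}.$$

At time $0$ a vector $b_{init}$ replaces $W'h^{(t-1)}$. The entries of $W$ are the *visible-hidden weights* and those of $W'$ are the *temporal weights*. We also write $P$ for the distribution of $v^T=(v^{(0)},\dots,v^{(T-1)})$. Adding hidden nodes with zero weights does not change it.

### 1.2 Approximation

A *process of order* $m\ge1$ has the form

$$R(v^T)=R_0(v^{(0)},\dots,v^{(m-1)})\prod_{t=m}^{T-1}R_1(v^{(t)}\mid v^{(t-m)},\dots,v^{(t-1)}).$$

The *error per step* of $P$ is $KL(R\|P)/T$, with natural logarithms. This is the excess log-loss per observation. It is a weaker criterion than the total divergence used by Odense and Edwards. Throughout,

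$$k=n(m+1),\qquad M=2^k.$$

All statements assume that $k$ exceeds an absolute constant, and all implied constants are absolute. Thus either $n$ or $m$ may be the large parameter.

## 2. An Upper Bound for the TRBM

### 2.1 Threshold Networks

A *threshold network* has binary nodes of two kinds. A *coin* takes a fresh fair value at each step. A *gate* has a given initial value and is afterwards a threshold function of the previous state. Some $n$ of the gates are *outputs*.

**Lemma 1:** *Take a threshold network with $N$ nodes and $0<\eta<1/2$. Let $P_\eta$ be the distribution of its first $T$ outputs when each bit is flipped independently with probability $\eta$. There is a TRBM with $N$ hidden nodes and visible-hidden weights in $[0,2\log(1/\eta)]$ such that $P(v^T)\ge P_\eta(v^T)/2$ for all $v^T$.*

**Proof:** Let $\beta=\log((1-\eta)/\eta)$. For the $i$th output node $h_o$, put the terms $\beta(2v_ih_o-v_i-h_o)$ in the exponent. They equal $0$ if $v_i=h_o$ and $-\beta$ otherwise. Hence $v_i$ is a copy of $h_o$ flipped with probability $\eta$, and summing over $v_i$ leaves a constant. Given the previous state, the hidden nodes are then independent logistic units.

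Give coins zero input. Represent each gate by an affine function with no zero on the cube, multiplied by a large $\alpha$, and set the initial values with $b_{init}$. For large $\alpha$, whatever the coins do, all gates are correct for $T$ steps with probability at least $1/2$. ■

It is convenient to describe networks through a feedforward threshold circuit that maps the contents of some registers, together with fresh coins, to new contents of the registers. One application of the circuit is a *round*.

**Lemma 2:** *Suppose the circuit has $S$ nodes, including inputs, and depth at most $B$. Suppose one register, the display, holds $B$ vectors of $V$. There is a threshold network with $O(SB)$ nodes whose outputs at times $qB+2,\dots,qB+B+1$ are the contents of the display after $q$ rounds, for every $q\ge0$.*

**Proof:** Insert copying gates so that the circuit has layers $0,\dots,B$, each reading only the preceding one. Carry a copy of the display through layers $0,\dots,B-1$, and identify layer $B$ with the registers in layer $0$. At time $qB+j$, with $0\le j<B$, layer $j$ holds its correct values for round $q+1$.

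Add a ring of $B$ gates in which a single $1$ circulates, so that it is at position $j$ at these times. A layer of AND gates followed by $n$ OR gates uses the ring to select vector $j$ of the display in layer $j$. ■

A matching in a graph is *induced* if no other edge joins two of its endpoints. The following construction is due to Ruzsa and Szemerédi (1978).

**Lemma 3:** *For $D\ge2$ there is a bipartite graph with $3D$ vertices on each side whose edges split into $D$ induced matchings. Its number of edges $E$ is a power of two with $D^22^{-O(\sqrt{\log D})}\le E\le D^2$.*

**Proof:** By Behrend (1946), some $S\subseteq\{1,\dots,D\}$ of size $D2^{-O(\sqrt{\log D})}$ has no nontrivial three-term arithmetic progression. For $1\le q\le D$, let the $q$th matching consist of the edges $(q+s,q+2s)$ with $s\in S$. If $(q+s,q+2s')$ is an edge of the graph, then $2s'-s\in S$, which forces $s=s'$. So the matchings are induced. Delete fewer than half of the edges to leave a power of two. ■

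### 2.2 The Construction

**Theorem 1:** *There is an absolute constant $C$ with the following property. For every $T\ge M^{2/5}$ and every process $R$ of order $m$ and length $T$, there is a TRBM with at most $2^{C\sqrt k}M^{2/5}$ hidden nodes and visible-hidden weights in $[0,C\sqrt k]$ such that*

$$KL(R\|P)\le2^{-\sqrt k}\,T.$$

**Proof:** The idea is to generate many short segments of the process in parallel, by table lookups, and then emit them one after another. Ignoring factors $2^{O(\sqrt k)}$, the machine has $D^2$ nodes and $D^4$ weights of $D$ bits each. It serves $D^2$ lookups in $D^2$ steps, so it can use a table of size $D^5$ at full speed.

Set $B=2^{\lceil2\sqrt k\rceil}$ and $D=\lceil M^{1/5}\rceil$, and take the graph of Lemma 3. Let $p$ be the largest power of two with $B^3(Dnp+2)\le E$. Let $A$ be the smallest power of two with $EA^2p\ge MB$. Put $\ell=np$ and $K=B(D\ell+2)$. Since $p\ge D2^{-O(\sqrt k)}$, we have

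$$\ell\le D,\qquad A\le D2^{O(\sqrt k)},\qquad KB\le E/B\le4T/B.\tag{1}$$

**Step 1:** We first store the transition probabilities. For $u\in V^m$ and a bit string $r$ of length $n+\log_2B$, choose $\tau(u,r)\in V$ so that

$$\tilde R_1(v\mid u):=\Pr_r[\tau(u,r)=v]\ge(1-1/B)R_1(v\mid u).$$

This is possible because $\sum_v\lceil2^n(B-1)R_1(v\mid u)\rceil\le2^nB$.

Identify the $MB$ indices $z=(u,r)$ with the elements of the field of that size, written as bit strings in a fixed basis. Take a nonzero element $\gamma$, to be chosen in Step 4, and call $\gamma z$ the *location* of $z$. Its first $\log_2E$ bits name an edge $(x,y)$ of the graph. The remaining bits, padded with zeros, name two numbers $i,j\le A$ and one of $p$ positions.

Write $\tau(z)$ at that position of an $\ell$-bit integer $w_{xi,yj}$, viewed as $p$ blocks of $n$ bits. All unused blocks are zero. In particular, $w_{xi,yj}=0$ when $(x,y)$ is not an edge.

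**Step 2:** Suppose each edge holds at most one requested location. We show how to answer all requests in $D\ell$ rounds.

Give each right vertex $y$ selector bits $s_{y1},\dots,s_{yA}$. Give each left vertex $x$ an $\ell$-bit register $\rho_x$ and the $A$ threshold gates

$$\mathbf 1\Big[\sum_{y,j}w_{xi,yj}\,s_{yj}\ge\rho_x\Big],\qquad i=1,\dots,A.\tag{2}$$

Process the matchings in turn. For each edge $(x,y)$ of the current matching whose request has coordinates $(i,j)$, switch on $s_{yj}$. Leave all other selectors off. Because the matching is induced, the sum in gate $(x,i)$ is exactly $w_{xi,yj}$.

Binary search with $\rho_x$ finds this integer in $\ell$ rounds, simultaneously for all edges of the matching. The requested block is then copied to an $n$-bit answer register belonging to the edge.

Apart from (2), this uses only counters, decoders and multiplexers. They need $k^{O(1)}(A+D+\ell)$ gates per vertex and have depth $k^{O(1)}$.

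**Step 3:** We now generate the sequence. An *epoch* consists of $K$ rounds, during which each of $K$ *threads* builds a segment of $B$ vectors. In the first round every thread becomes live and draws $m$ uniform vectors. There follow $B-m$ stages of $D\ell+2$ rounds each:

1. Each live thread draws $r$ and requests the location of $(u,r)$, where $u$ consists of its last $m$ vectors. Each edge adopts the least location requested on it.
2. The adopted requests are answered as in Step 2.
3. A thread whose location was adopted appends the answer to its segment. Every other thread dies and makes no further requests in this epoch.

At least one round remains. In the last round, the segments are moved to a queue, with zeros for dead threads. The queue advances by one segment in each other round, and its head is the display.

The transfers in items 1 and 3 are instances of one operation: given records (key, value) and query keys, return to each query the least value recorded under its key, if there is one. In item 1 the keys are edges, and in item 3 they are locations.

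To perform it, sort records and queries together by key, placing records first and smaller values earlier. Copy the first item of each run of equal keys along that run by repeated doubling. Then sort back to the original order. Batcher's (1968) network sorts $q$ items with $O(q\log^2q)$ comparisons in depth $O(\log^2q)$. Our items have $O(k)$ bits, so the operation has size $k^{O(1)}(K+E)$ and depth $k^{O(1)}$.

The circuit for one round contains all these parts, with a counter deciding which registers are updated. By (1) it has

$$k^{O(1)}\big(D(A+D+\ell)+E+KB\big)\le2^{O(\sqrt k)}M^{2/5}$$

nodes, and its depth is $k^{O(1)}\le B$. Lemma 2 gives a network with $2^{O(\sqrt k)}M^{2/5}$ nodes that emits the segments consecutively from time $t_0=KB+2$.

**Step 4:** It remains to bound the divergence. Put $\eta=1/B$. Extend $R$, using $R_1$, to the first length $T'\ge T$ for which $T'-t_0$ is a multiple of $KB$. Then $T'\le2T$, and lengthening the sequences cannot decrease $KL(R\|P_\eta)$.

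Let $\omega$ be the string of all coins and $Y(\omega)$ the output of the network. Let $\pi(\omega,v)$ be the joint law of $\omega$ and the noisy output, so that its second marginal is $P_\eta$.

Define another joint law $\pi'$ as follows. Draw $v$ from $R$ and cut it into segments from time $t_0$. Set the initial coins of the thread responsible for each segment equal to the first $m$ vectors of that segment. For each later vector $v^{(t)}$, choose the thread's $r$ uniformly subject to $\tau(u,r)=v^{(t)}$, where $u$ consists of the preceding $m$ vectors of $v$. All other coins are fair.

Under $\pi'$, a thread that survives produces exactly its segment of $v$. Each thread has an intended index $(u,r)$ at each stage, and the law of these indices does not depend on $\gamma$. A thread can die only if, at some stage, another thread intends a different index located on the same edge.

For uniform nonzero $\gamma$ and $z\ne z'$, the element $\gamma(z-z')$ is uniform and nonzero. So $z$ and $z'$ share an edge with probability at most $1/E$, and each thread dies with probability at most $BK/E\le1/B$. We can therefore fix $\gamma$ so that the number $X$ of times with $Y^{(t)}\ne v^{(t)}$ satisfies

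$$\mathbb E_{\pi'}X\le t_0+T'/B=O(T/B).$$

Let $\mathcal T$ be the set of times that lie in a segment but not among its first $m$ positions. We have $R(v)\le\prod_{t\in\mathcal T}R_1(v^{(t)}\mid u)$. Relative to fair coins, the density of $\pi'(\omega\mid v)$ is a product of $2^{nm}$ for each segment and $1/\tilde R_1(v^{(t)}\mid u)$ for each $t\in\mathcal T$. Hence

$$\log\frac{\pi'(\omega,v)}{\pi(\omega,v)}\le\frac{T'}{B}nm\log2+(1+n)T'\log\frac1{1-1/B}+nX\log B.$$

Taking expectations and passing to marginals gives

$$KL(R\|P_\eta)\le KL(\pi'\|\pi)=O(Tk\log B/B).$$

Lemma 1 adds at most $\log2$. Since $B\ge2^{2\sqrt k}$, the theorem follows. ■

## 3. Lower Bounds for the TRBM

In this section we fix

$$N=\lfloor M^{2/5}/k^5\rfloor,\qquad g=k^3,\qquad J=40N,\qquad d=m+gJ.$$

Thus $d=O(M^{2/5}/k^2)$. A *window* is an element of $V^d$. We write $P(y\mid h)$ for the probability that the next $d$ visible vectors form the window $y$ when the current hidden state is $h$.

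Call a TRBM *small* if one of the following holds:

- **(a)** it has at most $N$ hidden nodes, and its visible-hidden weights are at most $\exp(M^{1/5})$ in absolute value;
- **(b)** it has at most $M^{1/3}/k^2$ hidden nodes.

We will find a process that no short description predicts, even on a very rare set of windows. We then show that a small TRBM approximating it would supply such a description.

### 3.1 A Family of Processes

Concatenate $v^{(t-m)},\dots,v^{(t)}$ into a string of $k$ bits. Let $x_t$ and $x'_t$ be its first and last bits, and call the remaining $k-2$ bits the *address* $a_t$. For $F:\{0,1\}^{k-2}\to\{-1,1\}$, let $R_F$ have uniform initial distribution and transition probabilities

$$2^{-n}\Big(1+\tfrac12(-1)^{x_t+x'_t}F(a_t)\Big).\tag{3}$$

Summing (3) over either $v^{(t)}$ or $v^{(t-m)}$ gives $1$. So $R_F$ is stationary, and each $a_t$ is uniform. Its entropy over $T$ steps is

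$$nT\log2-(T-m)\kappa,\qquad\kappa=\tfrac34\log\tfrac32+\tfrac14\log\tfrac12>0.1308.\tag{4}$$

**Lemma 4:** *For every $F$ and $t\ge m$, given $v^{(0)},\dots,v^{(t)}$, the address $a_{t+g}$ takes each value with probability at most $2\cdot2^{-(k-2)}$.*

**Proof:** See Appendix B.

A window contains $gJ$ addresses. Call it *simple* if they are distinct. For a distribution $Q$ on windows, define

$$\mathcal A(Q)=\{y\text{ simple}:Q(y)\ge e^{d/100}2^{-nd}\}.$$

The next proof uses a moment argument of the kind found in Impagliazzo and Kabanets (2010).

**Lemma 5:** *For every family $\mathcal Q$ of at most $2^{M/k^4}$ distributions on windows, there is an $F$ such that*

$$R_F(\text{not simple})\le4M^{-1/5}\qquad\text{and}\qquad R_F(\mathcal A(Q))<2^{-13N}\quad\text{for all }Q\in\mathcal Q.$$

**Proof:** Choose $F$ uniformly. A simple window has $\mathbb E_FR_F(y)=2^{-nd}$. So $\mathbb E_FR_F(\text{not simple})$ is the probability that a uniform window is not simple. Two of its addresses coincide with probability $2^{-(k-2)}$, even if they overlap. The expectation is therefore at most $2d^2/M\le2M^{-1/5}$, and the first condition holds with probability at least $1/2$.

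Fix $Q$ and put $r=\lfloor2^{-403}M/d\rfloor$. Given $F$, draw $r$ independent windows from $R_F$. Condition on the first $j<r$ of them, and on the values of $F$ on the set $S$ of their addresses. The other values of $F$ remain independent and uniform, and $S$ contains at most a fraction $2^{-401}$ of all addresses.

Split the times of the next window into $g$ residue classes. By Lemma 4, the probability that a given class has at least $J/200$ addresses in $S$ is at most $2^J(2^{-400})^{J/200}=2^{-J}$. So, except with probability $g2^{-J}$, that window has at most $d/200$ addresses in $S$.

A simple window with this property has conditional probability at most $(3/2)^{d/200}2^{-nd}$. Since $|\mathcal A(Q)|\le e^{-d/100}2^{nd}$, the next window lies in $\mathcal A(Q)$ with conditional probability at most

$$g2^{-J}+e^{-d/200}\le2^{-2J/3}.$$

It follows that $\mathbb E_F[R_F(\mathcal A(Q))^r]\le2^{-2Jr/3}$. By Markov's inequality, $R_F(\mathcal A(Q))\ge2^{-J/3}$ has probability at most $2^{-Jr/3}$. As $Jr=\Omega(M/k^3)$, the union of these events over $\mathcal Q$ has probability less than $1/2$. Finally, $J/3>13N$. ■

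### 3.2 Short Descriptions of a TRBM

Let $f$ be a threshold function on $\{0,1\}^N$. For a set $X$ of states, let $w_X\in\mathbb R^{N+1}$ be the vector of least norm satisfying

$$(2f(h)-1)\langle w,(h,1)\rangle\ge1\qquad\text{for all }h\in X.$$

The *fit* of $f$ on $X$ is the function $\mathbf 1[\langle w_X,(h,1)\rangle>0]$. It depends only on $X$ and the values of $f$ there. We need the leave-one-out bound for support vectors (Vapnik, 1998), applied to sets of points.

**Lemma 6:** *Let $X_1,\dots,X_{r+1}$ be independent, identically distributed random sets of states. The fit of $f$ on $X_1\cup\dots\cup X_r$ errs somewhere on $X_{r+1}$ with probability at most $(N+1)/(r+1)$.*

**Proof:** Consider the minimizer for the union of all $r+1$ sets. By the optimality conditions and Carathéodory's theorem, it is a nonnegative combination of at most $N+1$ active constraint vectors. It remains the minimizer as long as those constraints are kept. Thus there are at most $N+1$ indices $j$ for which omitting $X_j$ changes it. The result follows by symmetry. ■

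The next lemma is the core of the lower bound. A *system* consists of a set $\Omega$ of $2^s$ seeds, a state $h_0\in\{0,1\}^N$, and arbitrary maps $\Phi_1,\dots,\Phi_d$. Given a list $f=(f_1,\dots,f_{2N})$ of Boolean functions on states, called *tests*, a seed $\omega$ determines states

$$h_t=\Phi_t(\omega,h_{t-1},f(h_{t-1})).$$

We call $h_0,\dots,h_{d-1}$ the *run* of $\omega$ under $f$.

**Lemma 7:** *For every system there is a family $\mathcal F$ of lists, with*

$$\log|\mathcal F|=O\big((N^2\sqrt d\,\log(Nd)+Ns)\log N\big),$$

*having the following property. For every list $f$ of threshold functions and every distribution $\mu$ on $\Omega$, some $\hat f\in\mathcal F$ agrees with $f$ along the whole run under $f$, for a set of seeds of $\mu$-measure at least $2^{-8N}$.*

**Proof:** We describe $\hat f$ to a decoder who knows the system. All runs below are runs under $f$.

The description is built in phases. We maintain a set $I$ of unsettled indices, initially all $2N$, and a current distribution $\mu$. For $i\notin I$, the decoder has a function $\hat f_i$ that agrees with $f_i$ along the run of every seed in the support of $\mu$. A phase has three steps.

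**Step 1:** Sample $r=\lceil N\sqrt d\rceil$ states independently, each by drawing a seed from $\mu$ and a uniform time in its run. Record the states and the values of all tests on them, using $3Nr$ bits. The decoder fits each $f_i$ with $i\in I$ to these states.

A *mistake* on a run is a pair $(i,t)$ at which this fit differs from $f_i(h_t)$. By Lemma 6, the expected number of mistakes on a fresh run is at most

$$2Nd\,\frac{N+1}{r+1}\le4N\sqrt d.$$

Fix a sample for which this bound holds.

**Step 2:** Draw $16(N+1)$ seeds independently from $\mu$. Record each seed together with its mistakes. The decoder can now reconstruct these runs and all test values on them, one time step after another. It uses $\hat f_i$ for $i\notin I$, and the corrected fits for $i\in I$.

The decoder then fits each $f_i$ with $i\in I$ again, this time to all states of these runs. Let $I'(\omega)$ be the set of $i\in I$ whose new fit errs somewhere on the run of $\omega$. Applying Lemma 6 to whole runs, the expected size of $I'(\omega)$ for a fresh seed is at most $|I|/16$.

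By Markov's inequality, used twice, we can fix the sampled seeds so that they have at most $256N(N+1)\sqrt d$ mistakes in total and $\mathbb E_{\omega\sim\mu}|I'(\omega)|\le|I|/4$. Their description takes $O(Ns+N^2\sqrt d\log(Nd))$ bits.

**Step 3:** With $\mu$-probability at least $1/2$ we have $|I'(\omega)|\le|I|/2$. So some set $I'$ of at most this size satisfies

$$\mu\{\omega:I'(\omega)=I'\}\ge2^{-|I|-1}\ge4^{-|I|}.$$

Record $I'$ and condition $\mu$ on this event. For $i\in I\setminus I'$, take the new fit as $\hat f_i$. Replacing $I$ by $I'$ preserves the invariant.

After $O(\log N)$ phases, $I$ is empty. The successive sizes of $I$ sum to at most $4N$, so the surviving seeds have original measure at least $2^{-8N}$. Let $\mathcal F$ consist of all lists decoded from descriptions of the stated length. ■

To apply this we separate a TRBM into a list of tests and a short table of numbers.

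**Lemma 8:** *There is a family $\mathcal Q$ of at most $2^{M/k^4}$ distributions on windows with the following property. Let $P$ be a small TRBM, let $h_0$ be a hidden state, and let $\nu$ be a distribution supported on windows with $P(y\mid h_0)\ge e^{d/50}2^{-nd}$. Then some $Q\in\mathcal Q$ satisfies*

$$\nu\{y:Q(y)\ge e^{d/100}2^{-nd}\}\ge2^{-8N-1}.$$

**Proof:** Steps 1 to 3 treat case (a), where we may assume exactly $N$ hidden nodes. Step 4 treats case (b).

**Step 1:** Let $L=\lceil2N\exp(M^{1/5})\rceil$. Given the previous hidden state $h$, the next state has a Boltzmann distribution with weights $W$ and biases $c$ and $\theta(h)=b+W'h$. The absolute weights at any node sum to at most $L/2$.

Clip each of these biases to $[-L,L]$. If a bias is lowered to $L$, its node is afterwards on with probability at least $(1+e^{-L/2})^{-1}$. The old distribution is recovered by reducing the weights of configurations with that node off and renormalizing. So no probability has decreased by more than a factor $1+e^{-L/2}$. The same holds when a bias is raised to $-L$.

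Round $W$, $W'$, $b$ and the clipped $c$ to multiples of $M^{-2}$, and retain $W'$ and $b$ only modulo $4L$. Call the result the *table*. There are at most

$$2^{O(N^2\log(LM))}=2^{O(M/k^{10})}$$

tables. Take as tests the $2N$ threshold functions $\mathbf 1[\theta_i(h)>L]$ and $\mathbf 1[\theta_i(h)<-L]$.

A table and any list of tests define a *rounded machine*. Its $i$th hidden bias is $L$ if the first test for $i$ fires, and otherwise $-L$ if the second fires. If neither fires, the bias is the representative in $[-2L,2L)$ of the residue of $b_i+(W'h)_i$ computed from the table.

With the true tests, that representative is within $(N+1)M^{-2}$ of $\theta_i(h)$. Rounding thus changes the exponent of each configuration by at most $4N^2M^{-2}$. The rounded machine $\tilde P$ therefore satisfies

$$\tilde P(y\mid h_0)\ge(1+e^{-L/2})^{-2Nd}e^{-8N^2d/M^2}P(y\mid h_0)\ge\tfrac12P(y\mid h_0).\tag{5}$$

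**Step 2:** We reduce the randomness as in Newman (1991). A rounded machine can be run for $d$ steps from a uniform point of $[0,1]^d$, using one coordinate to sample each step by inversion.

The number of choices of a table, an arbitrary list of tests, a start state and a window is at most $\exp(4^N)$. Put $s=2nd+2N$ and draw a list $\Omega$ of $2^s$ independent uniform points. For any one choice, Hoeffding's inequality shows that the fraction of seeds producing the window falls short of its probability by more than $2^{-nd}$ with probability at most $\exp(-2\cdot4^N)$. So we can fix $\Omega$ such that this never happens.

**Step 3:** A table and a start state, together with $\Omega$, form a system. For each such system and each list in its family $\mathcal F$ from Lemma 7, put into $\mathcal Q$ the distribution of the window produced by a uniform seed. The logarithm of the number of these distributions is

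$$O\big(M/k^{10}+N+N^2\sqrt d\,k^2+Nndk\big)=O(M/k^9).$$

Now take $P$, $h_0$ and $\nu$ as in the statement. By (5) and Step 2, each $y$ in the support of $\nu$ is produced under the true tests by a fraction at least $\frac14e^{d/50}2^{-nd}$ of the seeds.

Define $\mu$ by drawing $y$ from $\nu$ and then a uniform seed producing $y$. Take $\hat f$ from Lemma 7, and let $Q$ be its distribution. Call a seed good if $\hat f$ agrees with the true tests along its run. By induction on time, a good seed produces the same window under both lists.

Good seeds have $\mu$-measure at least $2^{-8N}$. Hence, with $\nu$-probability at least $2^{-8N-1}$, a fraction at least $2^{-8N-1}$ of the seeds producing $y$ are good. For such $y$,

$$Q(y)\ge2^{-8N-3}e^{d/50}2^{-nd}\ge e^{d/100}2^{-nd}.$$

**Step 4:** In case (b), assume exactly $N_1=\lfloor M^{1/3}/k^2\rfloor$ hidden nodes. Let $\mathcal E(x,h)$ be the exponent of the configuration $x=(v,h')$ after hidden state $h$. It is linear in the $O(N_1^2)$ parameters. Consider the $2^{O(N_1)}$ affine functions

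$$\mathcal E(x',h)-\mathcal E(x,h)-j/M,\qquad j\in\mathbb Z,\ |j|\le M^2.$$

Since $H$ affine functions of $q$ variables have at most $(2H+1)^q$ sign patterns, these have $2^{O(N_1^3)}=2^{O(M/k^6)}$. Choose one machine $\hat P$ for each pattern, and add every $\hat P(\cdot\mid h_0)$ to $\mathcal Q$. The total size of $\mathcal Q$ remains below $2^{M/k^4}$.

Suppose $P$ has the same pattern as $\hat P$, and $P(x\mid h)\ge e^{-M}$. We have

$$1/P(x\mid h)=\sum_{x'}\exp\big(\mathcal E(x',h)-\mathcal E(x,h)\big),$$

so all these differences are at most $M$. Under $\hat P$, each is either below $-M$ or within $1/M$ of its value under $P$. Thus $\hat P(x\mid h)\ge e^{-2/M}P(x\mid h)$.

Paths that use a transition of probability below $e^{-M}$ have total probability at most $d2^{n+N_1}e^{-M}\le2^{-nd}$. Therefore

$$\hat P(y\mid h_0)\ge\tfrac12\big(P(y\mid h_0)-2^{-nd}\big)\ge e^{d/100}2^{-nd}$$

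on the whole support of $\nu$. ■

### 3.3 The Lower Bounds

**Theorem 2:** *There is a stationary process $R$ of order $m$, with all transition probabilities in $[\frac12 2^{-n},\frac32 2^{-n}]$, such that $KL(R\|P)>T/10$ for every $T\ge M^{2/5}$ and every TRBM $P$ that has either*

*(a) at most $M^{2/5}/k^5$ hidden nodes and visible-hidden weights of absolute value at most $\exp(M^{1/5})$, or*

*(b) at most $M^{1/3}/k^2$ hidden nodes and arbitrary weights.*

**Proof:** Take $\mathcal Q$ from Lemma 8 and $R=R_F$ from Lemma 5. Suppose a small TRBM has $KL(R\|P)\le T/10$. Define

$$\Lambda(y)=\log\big(2^{nd}\max_hP(y\mid h)\big).$$

Starting at time $1$, the sequence contains $q=\lfloor(T-1)/d\rfloor$ consecutive windows $y_1,\dots,y_q$. Conditioning on the hidden state before each window gives $P(v^T)\le\prod_j\max_hP(y_j\mid h)$. By stationarity and (4),

$$KL(R\|P)\ge(T-m)\kappa-nd-q\,\mathbb E_R\Lambda.$$

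Since $nd=o(T)$ and $q\le T/d$, this implies $\mathbb E_R\Lambda\ge0.03d$. As $\Lambda\le nd$, we obtain $R(\Lambda\ge d/50)\ge1/(100n)$.

Discard the windows that are not simple, and group the others by a maximizing hidden state. For some $h_0$, the set $\mathcal Y$ of simple windows with $P(y\mid h_0)\ge e^{d/50}2^{-nd}$ satisfies

$$R(\mathcal Y)\ge2^{-N}\Big(\frac1{100n}-4M^{-1/5}\Big)\ge2^{-2N}.$$

Lemma 8 with $\nu=R(\cdot\mid\mathcal Y)$ gives $Q\in\mathcal Q$ with $R(\mathcal A(Q))\ge2^{-10N-1}$. This contradicts Lemma 5. ■

The machines of Theorem 1 satisfy the weight bound in (a), so the two theorems combine as follows.

**Corollary 1:** *Let $T\ge M^{2/5}$ and $2^{-\sqrt k}\le\epsilon\le1/10$. Among TRBMs with visible-hidden weights of absolute value at most $\exp(M^{1/5})$, the least number of hidden nodes sufficient to approximate every process of order $m$ with error at most $\epsilon$ per step is*

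$$2^{(2/5+o(1))\,n(m+1)}.$$

## 4. Conclusion

At a fixed error per step, on long sequences, a TRBM can model every process of order $m$ with $M^{4/5+o(1)}$ parameters, far fewer than the process has transition probabilities. The temporal weights in our construction have about $M^{1/5}$ binary digits, so the result concerns representation and not training. Under the bound on the visible-hidden weights, Theorem 2 shows that still greater precision in the temporal weights does not lower the exponent.

We have not been able to remove that bound, although it is doubly exponential in $n(m+1)$ and concerns only the $nN$ entries of $W$. It enters in Step 1 of Lemma 8. With larger weights, a visible unit could compare sums of many hidden inputs to very high precision, which tests on single hidden nodes do not capture. For completely unrestricted machines our results place the exponent between $1/3$ and $2/5$.

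The construction relies on the hidden nodes making random choices long before their results become visible. The hidden state passed forward by the recurrent TRBM is a deterministic function of the visible past, so the same method is not available there. Its optimal exponent at fixed error is a natural next question.

## Appendix A.

The following table collects the main notation.

| Symbol | Meaning |
|---|---|
| $k$, $M$ | $n(m+1)$ and $2^k$ |
| $B$, $K$ | segment length and number of threads |
| $D$, $E$ | numbers of induced matchings and of edges |
| $A$, $\ell$ | selectors per right vertex and bits per stored weight |
| $g$, $d$ | mixing time and window length |
| $a_t$, $F$ | address at time $t$ and the signs defining $R_F$ |
| $\mathcal A(Q)$ | simple windows with $Q(y)\ge e^{d/100}2^{-nd}$ |

## Appendix B.

Here we prove Lemma 4. The norm estimate follows the argument of Anshu et al. (2016) for products of projections.

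**Proof:** Keep the last $m$ vectors in a cyclic buffer, so that each step overwrites one coordinate of $V^m$. Let $\mathsf T_j$ be the transition operator that overwrites coordinate $j$, and let $\mathsf E_j$ average over that coordinate.

By (3), $\mathsf T_j=\frac12\mathsf E_j+\frac12\Pi_j$, where $\Pi_j$ is doubly stochastic and changes only coordinate $j$. Hence $\Pi_j\mathsf E_j=\mathsf E_j\Pi_j=\mathsf E_j$, and $\Pi_j$ does not increase Euclidean norms. It follows that

$$\mathsf T_j\phi=\mathsf E_j\phi+\tfrac12\Pi_j(\phi-\mathsf E_j\phi),$$

and that the two terms are orthogonal.

Number the coordinates so that a sweep of $m$ steps has operator $\mathsf T_m\cdots\mathsf T_1$. Let $\phi_0$ have mean zero and norm one. Put $\phi_j=\mathsf T_j\phi_{j-1}$ and $\delta_j=\|\phi_{j-1}-\mathsf E_j\phi_{j-1}\|$. Then

$$\|\phi_j\|^2\le\|\phi_{j-1}\|^2-\tfrac34\delta_j^2,\qquad\|\phi_j-\mathsf E_j\phi_{j-1}\|\le\tfrac12\delta_j.$$

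Since $\mathsf E_m\cdots\mathsf E_1\phi_0=0$, the second inequality telescopes to $\|\phi_m\|\le\frac12\sum_j\delta_j$. Together with the first, this gives

$$\|\phi_m\|^2\le\frac m4\sum_j\delta_j^2\le\frac m3\big(1-\|\phi_m\|^2\big).$$

So $\|\phi_m\|^2\le m/(m+3)$.

After $nm(m+3)$ sweeps, the operator norm on functions of mean zero is at most $e^{-3nm/2}\le2^{-nm}$. Every transition probability is then at most $2\cdot2^{-nm}$, and further doubly stochastic steps preserve this bound.

Finally, $nm^2(m+3)\le g-1$. Thus the conditional law of the last $m$ vectors at time $t+g-1$ is at most twice the stationary law. The same is therefore true of $a_{t+g}$, whose stationary law is uniform. ■
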